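# Kernel Ambiguity Tubes from Short Langevin Trajectories: A Threshold at Dimension log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small an ambiguity set can be after it is propagated through dynamics known only from short trajectories. We study the Langevin diffusion in $\mathbb R^d$ with an unknown strongly convex potential whose Hessian is bounded. The data are $n$ independent equilibrium trajectories of unit length, observed continuously and in all coordinates. The initial law is a known bounded reweighting of equilibrium, and error is measured by the maximum mean discrepancy (MMD) of a bounded kernel.

We prove that the problem changes at dimension $\log n$. If $d=o(\log n)$, a conditional mean embedding with memory gives a tube of radius $n^{-1/2+o(1)}$ that contains the true laws at all integer horizons. If $d/\log n\to\infty$, the minimax radius at each fixed horizon $T\ge2$ is $n^{-\arcsin(1/T)/\pi+o(1)}$, an exponent attained without learning any dynamics model. Over the infinite horizon, a polynomial rate in $n$ is possible if and only if $d=O(\log n)$. The lower bounds require the kernel and the reweighting to satisfy a nondegeneracy condition along one coordinate. No invariance of a kernel space is assumed.

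## 1 Introduction

We want to know how much distributional ambiguity is unavoidable when a model learned from short trajectories is run for many steps.

**Problem 1.1 (Smallest valid ambiguity tube).** From $n$ trajectories of length one, construct MMD balls $\mathcal M_2,\mathcal M_3,\dots$ that contain the true state distributions at times $2,3,\dots$ with prescribed probability. How small can their radii be?

Such balls are the input of kernel distributionally robust optimization [2], and their radii determine how conservative the resulting decisions are. Zhu [1] proposed to propagate them through a learned conditional mean embedding (CME) [3], with Langevin dynamics as the main example. The radii in [1] measure the distance to a regularized population model and can grow geometrically with the horizon. Later work controls the distance to the true dynamics uniformly in time, under conditions that tie the Koopman operator to the kernel [4]. These results leave open what can be achieved from assumptions on the potential alone, and how the answer depends on dimension.

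**Example 1.1.** Suppose the force is Lipschitz and we want the law at time $2$. Sample averages converge in MMD at rate $n^{-1/2}$ in every dimension, which suggests that dimension is irrelevant. But time $2$ is never observed, and regression of a Lipschitz function has rate $n^{-1/(d+2)}$, which suggests a severe curse of dimensionality. In the setting of Section 2, neither guess is correct. The rate is $n^{-1/2+o(1)}$ for $d\ll\log n$ and $n^{-1/6+o(1)}$ for $d\gg\log n$.

Our contributions concern strongly convex potentials with bounded Hessian, continuously observed equilibrium trajectories, and an initial law given by a known bounded weight.

**1.** We give a CME with memory and an explicit tube around its iterates (Algorithm 1). For $d=o(\log n)$ the radius is $n^{-1/2+o(1)}$, uniformly over the horizon. No derivative of the potential beyond the second needs to be bounded. With a second dictionary, the radius is polynomially small whenever $d=O(\log n)$.

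**2.** Under a nondegeneracy condition on the kernel and the weight, we show that this range of dimensions cannot be enlarged. For each $T$ and $\eta>0$, dimension $C\log n$ already forces error $n^{-\arcsin(1/T)/\pi-\eta}$ at time $T$. This holds for every estimator, although every coordinate is observed and the potentials are well conditioned.

**3.** We match this exponent in every dimension by extrapolating empirical embeddings in time. The arcsine function comes from the extrapolation of completely monotone functions, where it was found by Brown and Grabovsky [6]. What we add is the dimension at which observing the full state stops improving on such extrapolation in the worst case.

## 2 Preliminaries

### 2.1 Langevin dynamics and Koopman operators

Consider
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad \mu(dx)\propto e^{-V(x)}dx .$$
Fix $0<R<M$ and $0<\beta<1$, independently of $n$ and $d$.

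**Assumption 1.** The potential is smooth and $RI\preceq\nabla^2V\preceq MI$. The mean $\bar x$ of $\mu$ satisfies $|\bar x|^2\le d/R$.

The last condition only fixes the origin roughly. Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The Koopman operators $\mathcal K^tg(x)=\mathbb E^xg(X_t)$ are self-adjoint contractions on $L^2(\mu)$, with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. We use two standard consequences of Assumption 1 [7]:
$$\|\mathcal K^tg-\mu(g)\|_\mu\le e^{-Rt}\|g-\mu(g)\|_\mu,\qquad \mu\big(e^{t(g-\mu(g))}\big)\le e^{t^2/(2R)}\ \text{ for 1-Lipschitz }g. \tag{1}$$
In particular, $\mu(|x-\bar x|^2)\le d/R$. For $n\ge3$ put
$$\ell=d+\log n,\qquad r^2=6\ell/R,\qquad B=\{|x|\le r\}.$$
Then (1) gives $\mu(B^c)\le1/n$.

### 2.2 Kernel embeddings and ambiguity tubes

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space (RKHS) $\mathbb H$. Write $\Phi(x)=k(x,\cdot)$ and $\mathcal Ep=\int\Phi\,dp$, so that $\operatorname{MMD}(p,q)=\|\mathcal Ep-\mathcal Eq\|_{\mathbb H}$.

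**Assumption 2.** We have $k(x,x)\le1$. The initial law is $p_0=w\mu/\mu(w)$, where $w:\mathbb R^d\to[0,1]$ is known and $\mu(w)\ge\beta$. The data are independent stationary paths $(X^i_t)_{0\le t\le1}$, $i=1,\dots,n$.

For example, $p_0$ may be equilibrium conditioned on a set. Let $p_T$ be the law at time $T$, and let $\mathcal V_d$ be the class of potentials allowed by Assumptions 1 and 2. Horizons $T$ are always integers with $T\ge2$.

An *ambiguity tube* is a family $\mathcal M_T=\{p:\|\mathcal Ep-\hat c_T\|_{\mathbb H}\le\rho_T\}$ computed from the data. It has *level* $1-\delta$ if, for every $V\in\mathcal V_d$, with probability at least $1-\delta$ we have $p_T\in\mathcal M_T$ for all $T$. The minimax radii are
$$\mathfrak R_n(T)=\inf_{\hat c}\sup_{V\in\mathcal V_d}\mathbb E\|\hat c_T-\mathcal Ep_T\|_{\mathbb H},\qquad
\mathfrak R_n(\infty)=\inf_{\hat c}\sup_{V\in\mathcal V_d}\mathbb E\sup_{T}\|\hat c_T-\mathcal Ep_T\|_{\mathbb H}.$$

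For a constant kernel both are zero. The following condition is used only in the lower bounds.

**Assumption 3.** There are fixed functions $f,w_0\in C_b^\infty(\mathbb R)$ such that $w(x)=w_0(x_1)\ge\beta$ and $x\mapsto f(x_1)$ lies in the unit ball of $\mathbb H$. Each $g\in\{f,w_0\}$ satisfies $g'(0)>0$ and $y(g(y)-g(0))\ge0$ for all $y$.

An example is the Gaussian kernel $e^{-(x_1-x_1')^2/2}$ on a reaction coordinate, with $f(y)=ye^{-y^2/2}$ and $w_0=\beta+(1-\beta)(1+\tanh)/2$. The average of this kernel with any kernel on $\mathbb R^d$ bounded by one also qualifies, so characteristic kernels are included.

### 2.3 Sampling error

Put
$$\nu=\big(1+\sqrt{2\log(5/\delta)}\big)/\sqrt n .$$
An average of $n$ i.i.d. Hilbert space elements of norm at most one is within $\nu$ of its mean with probability at least $1-\delta/5$. Indeed, the expected distance is at most $n^{-1/2}$, and McDiarmid's inequality applies with increments $2/n$. For elements indexed by $t\in[0,1]$, the same holds for the distance integrated over $t$.

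Let $\Gamma(t)=\mathbb E[w(X_0)\Phi(X_t)]$ under stationarity, so that $\mathcal Ep_T=\Gamma(T)/\mu(w)$. Let $\bar w=n^{-1}\sum_iw(X_0^i)$. Given an estimate $\hat\Gamma(T)$, we always take $\hat c_T$ to be the projection of $\hat\Gamma(T)/\max(\bar w,\beta)$ onto the unit ball of $\mathbb H$. Then
$$\|\hat c_T-\mathcal Ep_T\|_{\mathbb H}\le\beta^{-1}\big(\|\hat\Gamma(T)-\Gamma(T)\|_{\mathbb H}+|\bar w-\mu(w)|\big). \tag{2}$$

## 3 Propagating ambiguity tubes in low and high dimension

### 3.1 The dimension threshold

Define
$$\alpha(T)=\frac1\pi\arcsin\frac1T .$$

**Theorem 3.1 (Dimension threshold).** Let Assumptions 1–3 hold, let $d=d_n$, and fix $T\ge2$. As $n\to\infty$:

1. If $d=o(\log n)$, then $\mathfrak R_n(T)=n^{-1/2+o(1)}$ and $\mathfrak R_n(\infty)=n^{-1/2+o(1)}$.
2. If $d/\log n\to\infty$, then $\mathfrak R_n(T)=n^{-\alpha(T)+o(1)}$.
3. $\mathfrak R_n(\infty)=O(n^{-c})$ for some $c>0$ if and only if $d=O(\log n)$.

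The upper bounds do not use Assumption 3.

We deduce the theorem in Section 3.4 from the results below, which are proved in the appendices.

### 3.2 A conditional mean embedding with memory

Let $h=1/3$. Choose a separable RKHS $\mathbb G$, the *dictionary*, with feature map $\phi$ satisfying $\|\phi(x)\|_{\mathbb G}\le1$. It need not equal $\mathbb H$. Each trajectory gives three elements of $\mathbb U=L^2([0,h];\mathbb G)$:
$$\phi^-=\big(\phi(X_{h-t})\big)_t,\qquad \phi^0=\big(\phi(X_{h+t})\big)_t,\qquad \phi^1=\big(\phi(X_{2h+t})\big)_t .$$
The first is read backward in time. Write $\hat{\mathbb E}$ for the average over the trajectories and $(v\otimes u)u'=\langle u,u'\rangle v$.

> **Algorithm 1: Propagation with memory**
>
> **Data:** the trajectories, the weight $w$, a dictionary, and the level $1-\delta$.
>
> **Result:** the centers $\hat c_T$.
>
> 1. Form $\hat{\mathcal C}_j=\hat{\mathbb E}[\phi^j\otimes\phi^-]$ for $j=0,1$, $\ \hat b=\hat{\mathbb E}[w(X_0)\phi^0]$, and $\hat{\mathcal O}=\hat{\mathbb E}[\Phi(X_{2h})\otimes\phi^-]$.
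> 2. Compute $\hat u_1=(\hat{\mathcal C}_0+2\nu)^{-1}\hat b$ and $\hat u_{j+1}=(\hat{\mathcal C}_0+2\nu)^{-1}\hat{\mathcal C}_1\hat u_j$. If the inverse does not exist, set all $\hat u_j=0$.
> 3. Let $T_*=2+\lceil R^{-1}\log n\rceil$. Set $\hat\Gamma(T)=\hat{\mathcal O}\hat u_{3\min(T,T_*)-1}$ and normalize as in Section 2.3.

The empirical operators have rank at most $n$. The algorithm therefore reduces to linear algebra with Gram matrices of size $O(n)$, whose entries are time integrals of the dictionary kernel.

The benefit of memory is that the model can use dictionary functions *after they have been evolved by the true dynamics*. Define
$$\mathcal Au=\int_0^h\mathcal K^tu_t\,dt,\qquad
\sigma^2=\nu+\sup_{|g|\le1}\ \min_{u\in\mathbb U}\Big\{\|\mathcal K^hg-\mathcal Au\|_\mu^2+\nu\|u\|_{\mathbb U}^2\Big\}.$$

**Proposition 3.2 (Multistep error).** Under Assumptions 1 and 2, with probability at least $1-4\delta/5$,
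$$\|\hat\Gamma(T)-\Gamma(T)\|_{\mathbb H}\le180\min(T,T_*)^2\sigma^2+1/n\qquad\text{for all }T.$$

We use two dictionaries.

- The *band-limited dictionary* consists of the functions in $L^2(dx)$ whose Fourier transform is supported in the ball $B_\Omega$ of radius $\Omega$, where $\Omega^2=(M+6+9M/R)\ell$. Its norm is $\kappa\|\cdot\|_{L^2(dx)}$ with $\kappa^2=(2\pi)^{-d}|B_\Omega|$, so that $\|\phi(x)\|_{\mathbb G}=1$.
- The *exponential dictionary* has kernel $\mathbf 1_B(x)\mathbf 1_B(x')\exp\big(2(x\cdot x'-r^2)/s\big)$. Here $s=C_1\ell/\log n$, and $C_1$ is a sufficiently large constant depending on $R$.

**Theorem 3.3 (Time-uniform tubes).** Under Assumptions 1 and 2, there are $c,C>0$ depending only on $R,M,\beta$ such that Algorithm 1 gives a tube of level $1-\delta$ with the following radii, for all $n\ge3$ and $d\ge1$.

(a) With the band-limited dictionary,
$$\rho_T=C\nu\,\ell^3\,(C\ell/d)^d .$$

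(b) With the exponential dictionary,
$$\rho_T=C(\log n)^2\Big[\exp\big(-c(\log n)^2/\ell\big)+\nu n^{1/4}\Big].$$

For fixed $d$ and $\delta$, the radius in (a) is $O(n^{-1/2}(\log n)^{d+3})$. Its proof shows that low Fourier modes, observed over a time interval, nearly determine a solution of the Fokker–Planck equation. This is a linear version of the determining-modes argument of Foias and Prodi [8]. Part (b) uses an inequality for Gaussian convolutions of log-concave measures [9, 10].

### 3.3 A dimension-free tube

Let $\bar\Gamma(t)=\hat{\mathbb E}[w(X_0)\Phi(X_t)]$ for $t\le1$, and let $\bar\Gamma_\infty=\bar w\,\hat{\mathbb E}\Phi(X_0)$. Define
$$\omega_T(t)=\frac{2T\,n^{1/2-\alpha(T)}}{\pi(T^2-t^2)}\sin\Big(\frac{\log n}{\pi}\operatorname{arccosh}\frac1t\Big),$$
$$\hat\Gamma(T)=\bar\Gamma_\infty+\int_0^1e^{-R(T-t)}\omega_T(t)\big(\bar\Gamma(t)-\bar\Gamma_\infty\big)\,dt. \tag{3}$$
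The weights come from Carleman's method of analytic continuation [11].

**Proposition 3.4.** Under Assumptions 1 and 2, in every dimension, (3) gives a tube of level $1-\delta$ with
$$\rho_T=\frac\nu\beta\Big(3+2e^{-R(T-1)}n^{1/2-\alpha(T)}\Big).$$

### 3.4 The lower bound in logarithmic dimension

**Theorem 3.5.** Let Assumptions 1–3 hold, and fix $T\ge2$ and $\eta>0$. There is a constant $C$ such that, whenever $d_n\ge C\log n$,
$$\sup_{\hat c_T}\ \inf_{V\in\mathcal V_d}\ \mathbb P_V\big(\|\hat c_T-\mathcal Ep_T\|_{\mathbb H}\le n^{-\alpha(T)-\eta}\big)\longrightarrow0 .$$

Consequently, for every tube of level $1-\delta$ there is a potential under which $\rho_T>n^{-\alpha(T)-\eta}$ with probability at least $1-\delta-o(1)$. This includes tubes with data-dependent radii, such as bootstrap radii.

The construction exploits a gap in the data. Two observed states are either at most one time unit apart or independent. We perturb a quadratic potential by Gaussian random fields whose covariances almost agree on both kinds of pairs, but differ on pairs that are between $1$ and $T$ time units apart. We first obtain this behavior in a fixed dimension. A tensor power with $O(\log n)$ factors then amplifies it to powers of $n$.

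*Proof of Theorem 3.1.* Take $\delta=1/n$. Errors never exceed $2$, so the expected error is at most the tube radius plus $2/n$.

If $d=o(\log n)$, then $d\log(C\ell/d)=o(\log n)$. Theorem 3.3(a) gives the upper bounds in part 1, and Lemma C.3 gives the lower bounds. Part 2 follows from Proposition 3.4 and Theorem 3.5.

If $d=O(\log n)$, Theorem 3.3(b) gives a polynomial rate. Otherwise $d/\log n\to\infty$ along a subsequence. Along it, $\mathfrak R_n(\infty)\ge n^{-\alpha(T)+o(1)}$ for every fixed $T$. Since $\alpha(T)\to0$ as $T\to\infty$, no polynomial rate is possible. ∎

**Remark 3.6.** The proofs of Propositions 3.2 and 3.4 and of Theorem 3.3(a) use the Hessian assumption only through (1) and $\|\nabla^2V\|\le M$. A logarithmic Sobolev inequality with constant $R$ implies (1). Hence parts 1 and 2 of Theorem 3.1 remain true for the larger class in which this inequality and $\|\nabla^2V\|\le M$ replace convexity. That class allows multiple wells.

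### 3.5 Further related works

The closest guarantee for MMD forecasts is the time-uniform bound of [4]. Recent Koopman learning rates from a single trajectory also assume a well-specified kernel model [12]. In policy evaluation, iterated regression attains the root-$n$ rate under Hölder smoothness above $d/2$ [5]. These analyses use one-step transitions. Theorem 3.3 uses the path within the step and needs no smoothness that grows with $d$.

Building a model from covariances of past and future features is the idea of observable operator models [13, 14]. Memory is also known to reduce projection error in molecular kinetics [15]. Our contribution here is the bound on $\sigma^2$ from assumptions on the potential, together with its propagation over many steps.

For the method of analogues, the need for data exponential in the dimension is classical [16]. Theorem 3.5 applies to all methods. It combines the method of fuzzy hypotheses [17] with Gaussian interpolation, as used for spin glasses [18]. The deterministic exponent $2\alpha(T)$ is due to [6]. We include short proofs of the two forms of it that we need.

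## 4 Discussion and future works

In our setting, tubes over the infinite horizon shrink polynomially exactly when $d=O(\log n)$. Far below this dimension, a learned model attains the sampling exponent $1/2$. Far above it, no learned model improves the worst-case exponent of formula (3). Better guarantees there need structure beyond convexity and a bounded Hessian, or a different way of collecting data.

We have not determined the exponent when $d/\log n$ tends to a positive constant. The lower bounds also apply when only the endpoints $(X_0,X_1)$ are recorded, but our upper bounds use intermediate times. Controlled dynamics, and initial laws given only by samples, are not covered.

## A Derivation of the tubes with memory

Auxiliary notation is local to each appendix.

### A.1 Proof of Proposition 3.2

Given $X_h$, the past and the future are independent. By reversibility and the Markov property,
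$$\mathbb E[\langle u,\phi^-\rangle\mid X_h]=\mathcal Au(X_h),\qquad \mathbb E[\langle u,\phi^j\rangle\mid X_h]=\mathcal K^{jh}\mathcal Au(X_h).$$
Regard $\mathcal A$ as an operator from $\mathbb U$ to $L^2(\mu)$. The means of the four empirical quantities in Algorithm 1 are then
$$\mathcal C_j=\mathcal A^*\mathcal K^{jh}\mathcal A,\qquad b=\mathcal A^*\mathcal K^hw,\qquad \langle f,\mathcal Ou\rangle_{\mathbb H}=\langle\mathcal K^hf,\mathcal Au\rangle_\mu .$$
By Section 2.3, applied in Hilbert–Schmidt norm for the operators, all four errors are at most $\nu$ with probability at least $1-4\delta/5$. We work on this event.

*Stability.* Put $\|u\|_*^2=\|\mathcal Au\|_\mu^2+\nu\|u\|^2$. Then
$$\langle u,(\hat{\mathcal C}_0+2\nu)u\rangle\ge\|u\|_*^2,\qquad |\langle v,\hat{\mathcal C}_1u\rangle|\le\|v\|_*\|u\|_* . \tag{4}$$
In particular, the inverse in the algorithm exists.

For $j\ge1$ we have $|\mathcal K^{(j-1)h}w|\le1$. So there is $u_j$ with $\|\mathcal K^{jh}w-\mathcal Au_j\|_\mu\le\sigma$ and $\sqrt\nu\|u_j\|\le\sigma$. The errors $x_j=\hat u_j-u_j$, with $x_0=0$, satisfy
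$$(\hat{\mathcal C}_0+2\nu)x_{j+1}=\hat{\mathcal C}_1x_j+y_j,\qquad y_j=\hat{\mathcal C}_1u_j-(\hat{\mathcal C}_0+2\nu)u_{j+1},$$
where $\hat b$ replaces $\hat{\mathcal C}_1u_0$. Replace the empirical quantities in $y_j$ by their means and use $\sqrt\nu\le\sigma$. This gives
$$|\langle v,y_j\rangle|\le2\sigma\|\mathcal Av\|_\mu+4\sigma\sqrt\nu\|v\|\le5\sigma\|v\|_* .$$
Testing the recursion against $x_{j+1}$ and using (4), we get $\|x_{j+1}\|_*\le\|x_j\|_*+5\sigma$. Hence $g_j=\mathcal A\hat u_j$ satisfies
$$\|g_j-\mathcal K^{jh}w\|_\mu\le6j\sigma,\qquad \sqrt\nu\|\hat u_j\|\le6j\sigma . \tag{5}$$

*Duality.* Put $g_0=w$ and $e_j=g_j-\mathcal K^hg_{j-1}$. We have $\mathcal A^*e_j=\mathcal C_0\hat u_j-\mathcal C_1\hat u_{j-1}$, where $b$ replaces $\mathcal C_1\hat u_0$. The recursion for $\hat u_j$ and (5) give
$$\|e_j\|_\mu\le12j\sigma,\qquad \|\mathcal A^*e_j\|\le24j\sigma\sqrt\nu .$$
Let $\|f\|_{\mathbb H}\le1$, so that $|f|\le1$. For $i\ge1$ choose $v$ with $\|\mathcal K^{ih}f-\mathcal Av\|_\mu\le\sigma$ and $\sqrt\nu\|v\|\le\sigma$. Then
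$$|\langle\mathcal K^{ih}f,e_j\rangle_\mu|\le\sigma\|e_j\|_\mu+\|v\|\,\|\mathcal A^*e_j\|\le36j\sigma^2 .$$
For $T\le T_*$ and $J=3T-1$, telescoping gives
$$\langle f,\mathcal O\hat u_J-\Gamma(T)\rangle_{\mathbb H}=\sum_{j=1}^J\langle\mathcal K^{(J+1-j)h}f,e_j\rangle_\mu .$$
The right side is at most $162T^2\sigma^2$ in absolute value. Also $\|(\hat{\mathcal O}-\mathcal O)\hat u_J\|\le18T\sigma^2$ by (5). Finally, for $T>T_*$, (1) and $\|w-\mu(w)\|_\mu\le1/2$ give $\|\Gamma(T)-\Gamma(T_*)\|\le e^{-RT_*}\le1/n$. ∎

### A.2 The band-limited dictionary

**Lemma A.1.** For the band-limited dictionary, $\sigma^2\le C\nu\ell(C\ell/d)^d$.

*Proof.* Let $\varrho$ be the density of $\mu$. Integrating $\varrho(x+y)\ge\varrho(x)e^{-\nabla V(x)\cdot y-M|y|^2/2}$ over $y$ gives
$$\varrho\,e^{|\nabla V|^2/(2M)}\le(M/2\pi)^{d/2}. \tag{6}$$
Thus multiplication by $\varrho$ maps $H^1(\mu)$ boundedly into both $H^1(\mu)$ and $H^1(dx)$.

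Let $|\psi|\le1$ and $q_t=\varrho\,\mathcal K^t\psi$. Write $\|\cdot\|_2$ for the norm of $L^2(dx)$, and $\Pi$ for the Fourier projection onto $B_\Omega$. For $t>0$, integration by parts gives
$$\frac d{dt}\|q_t\|_2^2=-2\int\nabla q_t\cdot(\nabla q_t+q_t\nabla V)\,dx=-2\|\nabla q_t\|_2^2+\int q_t^2\,\Delta V\,dx .$$
Plancherel's theorem gives $\|\nabla q\|_2^2\ge\Omega^2(\|q\|_2^2-\|\Pi q\|_2^2)$, and $\Delta V\le Md\le\Omega^2$. So the derivative is at most $-\Omega^2\|q_t\|_2^2+2\Omega^2\|\Pi q_t\|_2^2$. By Gronwall's inequality and (6),
$$\|q_h\|_2\le e^{-\Omega^2/6}(M/2\pi)^{d/4}+\sqrt2\,\Omega\,\|\Pi q\|_{L^2(dt\,dx)},$$
where $t$ ranges over $[0,h]$.

The volume bound $|B|\le(2\pi er^2/d)^{d/2}$ and the inequality $ey\le e^y$ give $|B|^{1/2}(M/2\pi)^{d/4}\le e^{Mr^2/4}$. By the choice of $\Omega$, we have $e^{Mr^2/4-\Omega^2/6}\le1/n$. Therefore, for $|g|\le1$,
$$\langle\psi,\mathcal K^hg\rangle_\mu=\int q_hg\,dx\le\mu(B^c)+|B|^{1/2}\|q_h\|_2\le\frac2n+U\|\Pi q\|_{L^2(dt\,dx)},$$
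with $U=\sqrt2\,\Omega|B|^{1/2}$.

For $u\in\mathbb U$ we have $\langle\psi,\mathcal Au\rangle_\mu=\langle\Pi q,u\rangle_{L^2(dt\,dx)}$. Apply the minimax theorem to the weakly compact ball $\|u\|_{L^2(dt\,dx)}\le U$ and the weak-* compact ball $|\psi|\le1$. It yields $u$ with
$$\|u\|_{\mathbb U}\le N:=\kappa U,\qquad \|\mathcal K^hg-\mathcal Au\|_{L^1(\mu)}\le2/n .$$
Since $|\mathcal Au|\le N$, the squared $L^2(\mu)$ error is at most $2(1+N)/n$. Hence $\sigma^2\le C\nu(1+N^2)$. The volume bound for both balls gives $N^2\le2\Omega^2(e\Omega r/d)^d\le C\ell(C\ell/d)^d$. ∎

### A.3 The exponential dictionary

Let $\gamma_s$ be the density of $N(0,sI)$ and let $\mu_s=\mu*\gamma_s$. Define $Q:L^2(\mu_s)\to L^2(\mu)$ by $Qv=v*\gamma_s$. We use the following consequence of the spectral monotonicity theorem of [9]; see [10, Section 2]. If $\mu$ is log-concave with a smooth positive density, $g\in H^1(\mu)$ and $\|g\|_\mu=1$, then
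$$\|Q^*g\|_{\mu_s}^2\ge\exp\big(-s\|\nabla g\|_\mu^2\big). \tag{7}$$

**Lemma A.2.** For the exponential dictionary, $\sigma^2\le2\exp(-c(\log n)^2/\ell)+C\nu n^{1/4}$.

*Proof.* Let $\Lambda>0$. Either $\|\nabla g\|_\mu^2\ge\Lambda\|g\|_\mu^2$, or (7) gives $\|Q^*g\|_{\mu_s}^2\ge e^{-s\Lambda}\|g\|_\mu^2$. In both cases,
$$\Lambda\|g\|_\mu^2\le\|\nabla g\|_\mu^2+\Lambda e^{s\Lambda}\|Q^*g\|_{\mu_s}^2 .$$
Since $\frac d{dt}\|\mathcal K^t\psi\|_\mu^2=-2\|\nabla\mathcal K^t\psi\|_\mu^2$, it follows that
$$\|\mathcal K^h\psi\|_\mu^2\le e^{-2\Lambda/3}\|\psi\|_\mu^2+2\Lambda e^{s\Lambda}\int_0^h\|Q^*\mathcal K^t\psi\|_{\mu_s}^2\,dt .$$
Repeat the minimax argument of Lemma A.1, now over $\|\psi\|_\mu\le1$. For each $|g|\le1$ it gives $(v_t)$ with
$$\Big\|\mathcal K^hg-\int_0^h\mathcal K^tQv_t\,dt\Big\|_\mu\le e^{-\Lambda/3},\qquad \int_0^h\|v_t\|_{\mu_s}^2\,dt\le2\Lambda e^{s\Lambda}. \tag{8}$$

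We now place $\mathbf 1_BQv$ in the dictionary. By Jensen's inequality, the density of $\mu_s$ is at least $e^{-d/(2Rs)}\gamma_s(\cdot-\bar x)$. In $L^2(N(\bar x,sI))$ we have
$$Qv(x)=\langle v,E_x\rangle,\qquad E_x=\frac{\gamma_s(\cdot-x)}{\gamma_s(\cdot-\bar x)},\qquad \langle E_x,E_{x'}\rangle=e^{(x-\bar x)\cdot(x'-\bar x)/s}.$$
So $Qv$ has norm at most $e^{d/(4Rs)}\|v\|_{\mu_s}$ in the RKHS of the last kernel. Moreover,
$$2x\cdot x'+2|\bar x|^2-(x-\bar x)\cdot(x'-\bar x)=(x+\bar x)\cdot(x'+\bar x)$$
is a positive semidefinite kernel. By the Schur product theorem, $e^{(2x\cdot x'+2|\bar x|^2)/s}$ therefore dominates $\langle E_x,E_{x'}\rangle$ in the order of kernels. Consequently,
$$\|\mathbf 1_BQv\|_{\mathbb G}\le e^{(r^2+|\bar x|^2+d/(4R))/s}\|v\|_{\mu_s}.$$

Averaging the second bound in (1) over Gaussian linear functionals gives $\mu(e^{2|x-\bar x|^2/s})\le(1-4/(Rs))^{-d/2}$ for $s\ge8/R$. Use $|Qv(x)|^2\le e^{d/(2Rs)+|x-\bar x|^2/s}\|v\|_{\mu_s}^2$, the Cauchy–Schwarz inequality, and $\mu(B^c)^{1/2}\le\nu$. For a constant $C_0=C_0(R)$ we obtain
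$$\|\mathbf 1_{B^c}Qv\|_\mu^2+\nu\|\mathbf 1_BQv\|_{\mathbb G}^2\le2\nu e^{C_0\ell/s}\|v\|_{\mu_s}^2 .$$
With $u_t=\mathbf 1_BQv_t$, this and (8) give
$$\sigma^2\le\nu+2e^{-2\Lambda/3}+8\nu\Lambda e^{s\Lambda+C_0\ell/s}.$$
Take $C_1=\max(1,8/R,8C_0)$ and $\Lambda=(\log n)/(16s)$. Then both $\Lambda e^{s\Lambda}$ and $e^{C_0\ell/s}$ are at most $n^{1/8}$. ∎

Theorem 3.3 follows from Proposition 3.2, Lemmas A.1 and A.2, inequality (2), and $T_*\le C\log n$.

## B Derivation of the dimension-free tube

**Lemma B.1.** For all $\lambda\ge0$,
$$\Big|e^{-\lambda T}-\int_0^1\omega_T(t)e^{-\lambda t}\,dt\Big|\le n^{-\alpha(T)} .$$

*Proof.* Put $a=(\log n)/\pi$ and $\theta=\arcsin(1/T)$. The function $g(z)=\arcsin(1/z)$ is holomorphic on $\{\operatorname{Re}z>0\}\setminus(0,1]$, with $0<\operatorname{Re}g<\pi/2$. Its real part vanishes on the imaginary axis. On the two sides of the slit, $g(t\pm i0)=\pi/2\mp i\operatorname{arccosh}(1/t)$.

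Apply the residue theorem on this domain to
$$e^{-\lambda z}\,e^{a(g(z)-\theta)}\,\frac{2T}{z^2-T^2}.$$
This function is bounded near $0$ and $1$, and is $O(|z|^{-2})$ at infinity. Its only residue is $e^{-\lambda T}$. After division by $2\pi i$, the two sides of the slit contribute $\int_0^1\omega_T(t)e^{-\lambda t}dt$. The imaginary axis contributes at most
$$\frac{e^{-a\theta}}{2\pi}\int_{\mathbb R}\frac{2T\,dy}{y^2+T^2}=n^{-\alpha(T)} .\qquad∎$$

*Proof of Proposition 3.4.* Let $\Gamma_\infty=\mu(w)\mathcal E\mu$. By (1), the self-adjoint operator $A=-\mathcal L-R$ is nonnegative on mean-zero functions. For $\|f\|_{\mathbb H}\le1$,
$$\langle f,\Gamma(t)-\Gamma_\infty\rangle_{\mathbb H}=e^{-Rt}\langle w-\mu(w),e^{-tA}(f-\mu(f))\rangle_\mu .$$
By the spectral theorem and Lemma B.1, formula (3) with population quantities has error at most $\frac12e^{-RT}n^{-\alpha(T)}$.

With probability at least $1-\delta$, each of $\int_0^1\|\bar\Gamma-\Gamma\|\,dt$, $|\bar w-\mu(w)|$ and $\|\hat{\mathbb E}\Phi(X_0)-\mathcal E\mu\|$ is at most $\nu$. Then $\|\bar\Gamma_\infty-\Gamma_\infty\|\le2\nu$. For $T\ge2$ we have $|\omega_T|\le\frac12n^{1/2-\alpha(T)}$. Hence, for all $T$ at once, the sampling error in (3) is at most $2\nu+\frac32\nu e^{-R(T-1)}n^{1/2-\alpha(T)}$. Now use $\nu\ge n^{-1/2}$ and (2). ∎

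## C Proofs of the lower bounds

Write $\alpha=\alpha(T)$, and fix $\eta>0$ with $\alpha+6\eta<1/2$. We prove Theorem 3.5 with $6\eta$ in place of $\eta$, which suffices. Constants may depend on $R,M,T,\eta,f,w_0$, but not on $n$ or $d$. Throughout, $n$ is large.

### C.1 An exponential sum

**Lemma C.1.** For every $\lambda_0>0$ there are $a>0$ and a real sum $F(t)=\sum_{j=1}^Jc_je^{-\lambda_jt}$ such that
$$\lambda_j\ge\lambda_0,\qquad \sum_j|c_j|\le1,\qquad \max_{[0,1]}|F|<e^{-a},\qquad |F(T)|>e^{-(2\alpha+\eta)a}.$$

*Proof.* For $p>0$ let
$$H_p(z)=\frac{\cosh(p\arccos(1/z))}{\cosh(p\pi/2)} .$$
The two boundary values of $\arccos(1/z)$ on $(0,1]$ are purely imaginary and opposite. Since $\cosh$ is even, $H_p$ is holomorphic on the whole right half-plane. There $|H_p|\le1$. Also $|H_p|\le2e^{-p\pi/2}$ on $(0,1]$, and $H_p(x)\ge\frac12e^{-p\arcsin(1/x)}$ for $x>1$.

For $0<s<1$, the Paley–Wiener theorem on $\{\operatorname{Re}z>-s\}$ gives
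$$\frac1{1+z+s}\,H_p\Big(\frac{z+s}{1+s}\Big)=\int_0^\infty e^{-\lambda(z+s)}\varphi(\lambda)\,d\lambda$$
with $\varphi$ real and $\|\varphi\|_{L^2}\le1$. Multiply by $\sqrt s\,e^{-\lambda_0z}$. By Cauchy–Schwarz, the result is the Laplace transform of a real measure on $[\lambda_0,\infty)$ of total variation less than one. Its modulus is at most $2e^{-p\pi/2}$ on $[0,1]$. Its value at $T$ is at least $c\exp(-p\arcsin\frac{1+s}{T+s})$, with $c>0$ independent of $p$.

Set $a=p\pi/2-1$. Both strict inequalities hold if we choose $s$ small and then $p$ large. They persist when the measure is replaced by a sufficiently fine finite discretization. ∎

### C.2 Random potentials

*One block.* Choose $\lambda_0$ so large that every $\lambda\ge\lambda_0$ is an integer multiple of a number in $(R,M)$. Take $F$ from Lemma C.1, and write $\lambda_j=k_jr_j$ with $k_j\in\mathbb N$ and $r_j\in(R,M)$. Let $A=\max_{[0,T]}|F|$.

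On $(\mathbb R^N)^J$, let $\mathsf z_t$ be the stationary diffusion with potential $\sum_jr_j|z_j|^2/2$. Put $\hat z_j=z_j/\sqrt{1+|z_j|^2}$ and
$$\psi(z)=\bigoplus_j|c_j|^{1/2}\,\hat z_j^{\otimes k_j}\in\mathbb R^{N'},\qquad S_0=\bigoplus_j\operatorname{sign}(c_j)I .$$
Then $|\psi|\le1$, all derivatives of $\psi$ are bounded, and
$$\psi(z)\cdot S_0\psi(z')=\sum_jc_j(\hat z_j\cdot\hat z_j')^{k_j}.$$

As $N\to\infty$, the $j$th inner product between times $0$ and $t$ tends to $e^{-r_jt}$ in probability, uniformly in $t$, by Chebyshev's inequality. For independent copies it tends to zero. These variables are bounded, so they also converge in $L^8$. We can therefore fix $N$ and an interval $\mathcal I\subset[0,T]$ of positive length such that
$$\begin{aligned}
\|\psi(\mathsf z_0)\cdot S_0\psi(\mathsf z_t)\|_{L^8}&\le e^{-a} &&(0\le t\le1),\\
\|\psi(\mathsf z_0)\cdot S_0\psi(\mathsf z_t)\|_{L^8}&\le Ae^{\eta a} &&(0\le t\le T),\\
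|\mathbb E\,\psi(\mathsf z_0)\cdot S_0\psi(\mathsf z_t)|&\ge Ae^{-\eta a} &&(t\in\mathcal I),\\
\|\psi(\mathsf z_0)\cdot S'\psi(\mathsf z_0')\|_{L^8}&\le e^{-3a} &&(S'\in\{I,S_0\}).
\end{aligned} \tag{9}$$
Here $\mathsf z'$ is an independent copy. None of these choices depends on $n$.

*Tensor power.* Let $m$ be the smallest even integer with $2am\ge\log n$. Then
$$e^{am}\asymp n^{1/2},\qquad A_n:=A^m\ge cn^{-\alpha-\eta/2}.$$
Use coordinates $x=(y,z^{(1)},\dots,z^{(m)})$, where $y=x_1$ and each $z^{(l)}$ is one block. The dimension is $d_0=1+mJN\le C\log n$. If $d>d_0$, append independent Ornstein–Uhlenbeck coordinates with a fixed stiffness in $(R,M)$. They carry no information, so we omit them.

Let $V_0$ be the sum of the block potentials and $r_0y^2/2$, with $r_0\in(R,M)$. Let $\mu_0$ be its invariant law and $P_0$ its stationary path law. Until the end of Section C.4, $\mathcal K^t$ and $\mathcal L$ refer to $V_0$.

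Write $f_t=\mathcal K^tf$ and $w_t=\mathcal K^tw$. These are functions of $y$. For $g\in\{f,w\}$ and $t>0$, Gaussian integration by parts gives
$$g_t'(0)=e^{-r_0t}v_t^{-1}\,\mathbb E\big[\mathsf n\,(g(\mathsf n)-g(0))\big]>0,\qquad \mathsf n\sim N(0,v_t),\quad v_t=\frac{1-e^{-2r_0t}}{r_0}.$$
Positivity follows from Assumption 3, which also covers $t=0$. By compactness, $f_t'$ and $w_t'$ are positive on a common neighborhood of zero for all $t\in[0,T]$. Fix a nonconstant $b\in C_b^\infty(\mathbb R)$ whose derivative is nonnegative and supported in this neighborhood. Define
$$\Psi(z)=\bigotimes_{l=1}^m\psi(z^{(l)}),\qquad S=S_0^{\otimes m},\qquad \Theta(x)=b(y)\Psi(z).$$

Let $\partial,\partial'$ be coordinate derivatives of order at most two, possibly zero. Together they affect at most four blocks. Those blocks contribute bounded factors, and the other blocks are independent. Thus (9) gives, under $P_0$,
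$$\begin{aligned}
\|\partial\Theta(X_s)\cdot S\,\partial'\Theta(X_t)\|_{L^8}&\le Cn^{-1/2} &&(|t-s|\le1),\\
\|\partial\Theta(X_s)\cdot S\,\partial'\Theta(X_t)\|_{L^8}&\le CA_nn^{\eta/2} &&(|t-s|\le T),\\
\|\partial\Theta(X_s)\cdot S'\partial'\Theta(X_t')\|_{L^8}&\le Cn^{-3/2} &&(S'\in\{I,S\}),
\end{aligned} \tag{10}$$
where $X'$ is an independent path. Define
$$\xi(t)=\mathbb E_0\,\Psi(z_0)\cdot S\Psi(z_t)=\big(\mathbb E\,\psi(\mathsf z_0)\cdot S_0\psi(\mathsf z_t)\big)^m .$$
Since $m$ is even,
$$\xi\ge0,\qquad \xi(0)\le n^{-1/2},\qquad \xi\ge cA_nn^{-\eta/2}\ \text{ on }\mathcal I. \tag{11}$$

*Priors.* Set $\varepsilon=n^{-2\eta}$. For $|\tau|\le1/2$, draw $G\sim N(0,I+\tau S)$, and write $\mathsf E_\tau$ for this expectation. The random potential is
$$V_G=V_0+U,\qquad U=\varepsilon\,G\cdot\Theta .$$
Let $H=1+\max_{|v_l|\le1}|G\cdot(v_1\otimes\dots\otimes v_m)|$. Restricting every $v_l$ to a $1/(2m)$-net of the unit ball reduces this maximum by at most a factor of two. A union bound gives
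$$\mathbb P(H>1+t)\le2(5m)^{N'm}e^{-t^2/12}. \tag{12}$$
Since $m\log m=o((\log n)^2)$, we have $H\le\log n$ with probability $1-o(1)$.

Each $\partial\Theta(x)$ is an elementary tensor of bounded norm, so $|\partial U|\le C\varepsilon H$. Thus $\sup|U|$ and $\sup\|\nabla^2U\|\le Cd_0\varepsilon H$ tend to zero in probability. The eigenvalues of $\nabla^2V_0$ form a fixed finite subset of $(R,M)$, and $\mu_0$ is centered. Hence
$$V_G\in\mathcal V_d\quad\text{with probability }1-o(1),\text{ uniformly in }\tau. \tag{13}$$

For a quantity $X_G$ depending on $G$, we write $X_G\lesssim x$ if
$$|X_G|\le x\cdot C(H\log n)^C\exp(C\varepsilon^2H^2\log n).$$
By (12), this implies $\mathsf E_\tau|X_G|\le x(\log n)^{C'}$, uniformly in $\tau$.

### C.3 The priors cannot be distinguished

Consider paths on $[0,t]$, where $t\in\{1,T\}$. Let $P_G$ be the stationary path law of $V_G$, with expectation $\mathbb E_G$. By Girsanov's theorem and Itô's formula, $D=dP_G/dP_0$ equals $\tilde D/Z$, where $Z=\mu_0(e^{-U})=\mathbb E_0\tilde D$ and
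$$\log\tilde D=-\frac{U(X_0)+U(X_t)}2+\int_0^t\Big(\frac12\mathcal LU-\frac14|\nabla U|^2\Big)(X_s)\,ds .$$
The martingale form of $D$ gives $\mathbb E_0D^2\le\mu_0(e^{-2U}/Z^2)\exp(t\sup|\nabla U|^2/2)$. The first factor is at most $1+(e^{2\sup|U|}-1)^2$. Therefore
$$\|D-1\|_{L^2(P_0)}\lesssim\varepsilon,\qquad \|\Upsilon\|_{L^2(P_G)}\lesssim\|\Upsilon\|_{L^4(P_0)}. \tag{14}$$
The second bound follows from Cauchy–Schwarz, for any functional $\Upsilon$ of one path or of two independent paths.

Let $\mathcal D=\operatorname{tr}(S\nabla_G^2)$, and put
$$\zeta=\frac{\Theta(X_0)+\Theta(X_t)}2-\frac12\int_0^t(\mathcal L\Theta-\nabla U\cdot\nabla\Theta)(X_s)\,ds,$$
$$\chi_G=\zeta\cdot S\zeta-\frac12\int_0^t\sum_i(\partial_i\Theta\cdot S\,\partial_i\Theta)(X_s)\,ds .$$
Differentiation gives $\nabla_G\tilde D=-\varepsilon\zeta\tilde D$ and $\mathcal D\tilde D=\varepsilon^2\chi_G\tilde D$. With $\bar\zeta=\mathbb E_G\zeta$, the quotient rule yields
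$$\frac{\nabla_GD}D=-\varepsilon(\zeta-\bar\zeta),\qquad
\frac{\mathcal DD}D=\varepsilon^2\big[\chi_G-\mathbb E_G\chi_G-2(\zeta-\bar\zeta)\cdot S\bar\zeta\big]. \tag{15}$$

The vector $\zeta$ consists of two endpoint terms and $O(d_0)$ time integrals of a coefficient times some $\partial\Theta(X_s)$. The coefficients are constants, constant multiples of coordinates of $X_s$, or constant multiples of $\partial_iU(X_s)$. Their $L^{16}(P_0)$ norms are $\lesssim1$, and those of the last kind are $\lesssim\varepsilon$. Let $\zeta'$ be computed from an independent path. Hölder's and Minkowski's inequalities, with (10), give
$$\begin{aligned}
&\|\chi_G\|_{L^4(P_0)}\lesssim n^{-1/2} &&(t=1),\\
&\|\chi_G\|_{L^4(P_0)}\lesssim A_nn^{\eta/2},\quad \|\chi_G-\chi_0\|_{L^4(P_0)}\lesssim\varepsilon A_nn^{\eta/2} &&(t=T),\\
&\|\zeta\cdot S'\zeta'\|_{L^4(P_0\otimes P_0)}\lesssim n^{-3/2} &&(t\in\{1,T\},\ S'\in\{I,S\}).
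\end{aligned} \tag{16}$$
Centering and conditional expectation are contractions in $L^2$. By (14), both $(\zeta-\bar\zeta)\cdot S'(\zeta'-\bar\zeta)$ and $(\zeta-\bar\zeta)\cdot S\bar\zeta$ therefore have $L^2$ norm $\lesssim n^{-3/2}$ under $P_G$.

We use the Gaussian interpolation identity
$$\frac d{d\tau}\mathsf E_\tau\varphi(G)=\frac12\,\mathsf E_\tau\mathcal D\varphi(G). \tag{17}$$
For fixed large $n$, the functions to which we apply it, and their first two derivatives, are $O(e^{|G|^2/10})$. This justifies differentiation and integration by parts.

Take $t=1$ and $D_n=\prod_{i=1}^nD(X^i)$. Then
$$\frac{\mathcal DD_n}{D_n}=\sum_i\frac{\mathcal DD}D(X^i)+\varepsilon^2\sum_{i\ne j}(\zeta^i-\bar\zeta)\cdot S(\zeta^j-\bar\zeta).$$
Under $P_G^{\otimes n}$, the first sum has independent centered terms. In the second, terms for distinct unordered pairs are orthogonal. By (14)–(16),
$$\|\mathcal DD_n/D_n\|_{L^2(P_G^{\otimes n})}\lesssim\varepsilon^2\big(\sqrt n\cdot n^{-1/2}+n\cdot n^{-3/2}\big)\le2\varepsilon^2 .$$
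Let $\mathbb M_\tau=\mathsf E_\tau P_G^{\otimes n}$ be the marginal law of the data. Its density is $\mathsf E_\tau D_n$. Integrating (17) gives
$$\sup_{|\tau|\le1/2}\|\mathbb M_\tau-\mathbb M_0\|_{\rm TV}\le\varepsilon^2(\log n)^C\longrightarrow0 . \tag{18}$$

### C.4 The forecasts are separated

Now take $t=T$, and let $Y=w(X_0)f(X_T)$, so that $|Y|\le1$.

**Lemma C.2.** $\operatorname{Cov}_{P_0}(Y,\chi_0)\ge cA_nn^{-\eta/2}-Cn^{-1/2}$.

*Proof.* Inner products are taken in $L^2(\mu_0)$. Fix a component $u=\Theta_\kappa=b\Psi_\kappa$. Let $\mathcal K_\lambda^t$ be the semigroup generated by $\mathcal L-\lambda\nabla u\cdot\nabla$, and put
$$I_\kappa(\lambda)=\langle we^{-\lambda u},\mathcal K_\lambda^Tf\rangle .$$
This equals $\mathbb E_0[Y\tilde D]$ for $U=\lambda u$. Since $S$ is diagonal,
$$\mathbb E_0[Y\chi_0]=\sum_\kappa S_{\kappa\kappa}I_\kappa''(0).$$

Put $g_s=\nabla u\cdot\nabla f_s$. The Ornstein–Uhlenbeck semigroup preserves $C_b^\infty$, so Duhamel's formula can be iterated. It gives
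$$\frac{I_\kappa''(0)}2=\frac12\langle wu^2,f_T\rangle+\int_0^T\langle wu,\mathcal K^{T-s}g_s\rangle\,ds+\int_0^T\!\!\int_s^T\langle w_{T-t},\nabla u\cdot\nabla\mathcal K^{t-s}g_s\rangle\,dt\,ds .$$
For $v,g\in C_b^\infty$, integration by parts gives
$$\langle v,\nabla u\cdot\nabla g\rangle=\langle\nabla u\cdot\nabla v,g\rangle+\langle u\mathcal Lv,g\rangle-\langle uv,\mathcal Lg\rangle .$$
For $v=w_{T-t}$ and $g=\mathcal K^{t-s}g_s$, the last two terms equal $-\frac d{dt}\langle uv,g\rangle$. The boundary term at $t=T$ cancels the single integral above. Therefore
$$\frac{I_\kappa''(0)}2=\frac12\langle wu^2,f_T\rangle+\int_0^T\langle uw_{T-s},g_s\rangle\,ds+\int_0^T\!\!\int_s^T\langle\nabla u\cdot\nabla w_{T-t},\mathcal K^{t-s}g_s\rangle\,dt\,ds .$$

We have $g_s=b'f_s'\Psi_\kappa$ and $\nabla u\cdot\nabla w_{T-t}=b'w_{T-t}'\Psi_\kappa$. The processes $y$ and $z$ are independent under $P_0$. So the first two terms are a fixed constant times $\langle\Psi_\kappa,\Psi_\kappa\rangle$. Summing with signs $S_{\kappa\kappa}$ gives
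$$\mathbb E_0[Y\chi_0]=O(\xi(0))+2\int_0^T\!\!\int_s^T\xi(t-s)\,\big\langle b'w_{T-t}',\mathcal K^{t-s}(b'f_s')\big\rangle\,dt\,ds .$$
By the choice of $b$, the last inner product is continuous and strictly positive on $\{0\le s\le t\le T\}$. It does not depend on $n$. By (11), the double integral is at least $cA_nn^{-\eta/2}$. Finally,
$$\mathbb E_0\chi_0=\varepsilon^{-2}\,\mathcal DZ|_{G=0}=\mu_0(b^2)\,\xi(0)=O(n^{-1/2}).\qquad∎$$

*Proof of Theorem 3.5.* Let $\theta(G)=\mathbb E_GY$ and $\bar\theta(\tau)=\mathsf E_\tau\theta(G)$. By (14)–(16),
$$\varepsilon^{-2}\mathcal D\theta(G)-\operatorname{Cov}_{P_0}(Y,\chi_0)\lesssim\varepsilon A_nn^{\eta/2}+n^{-3/2}.$$
We have $\varepsilon n^{\eta/2}=n^{-3\eta/2}$ and $A_nn^{-\eta/2}\ge cn^{-\alpha-\eta}$, with $\alpha+\eta<1/2$. So the main term of Lemma C.2 exceeds all error terms by a power of $n$. By (17),
$$\bar\theta'(\tau)\ge cn^{-\alpha-5\eta}\qquad(|\tau|\le1/2). \tag{19}$$
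Using an independent copy of the path and (15),
$$|\nabla_G\theta|^2=\varepsilon^2\,\mathbb E_G\big[YY'(\zeta-\bar\zeta)\cdot(\zeta'-\bar\zeta)\big]\lesssim n^{-3/2}.$$
The Gaussian Poincaré inequality then gives
$$\mathsf E_\tau\big(\theta(G)-\bar\theta(\tau)\big)^2\le n^{-3/2}(\log n)^C. \tag{20}$$

Put $x_n=n^{-\alpha-6\eta}$, so that $\sqrt n\,x_n\to\infty$. Suppose an estimator $\hat c_T$ has error at most $x_n$ with probability at least $q_n$ for every $V\in\mathcal V_d$. The statistic $\hat\theta=\bar w\,\langle f,\hat c_T\rangle_{\mathbb H}$ satisfies
$$|\hat\theta-\theta|\le\|\hat c_T-\mathcal Ep_T\|_{\mathbb H}+|\bar w-\mu(w)| .$$
By (13), (20) and Chebyshev's inequality, the event $\{|\hat\theta-\bar\theta(\tau)|\le3x_n\}$ has $\mathbb M_\tau$-probability at least $q_n-o(1)$. By (18), the same holds under $\mathbb M_0$. The $o(1)$ terms do not depend on $\tau$ or on the estimator.

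Fix $K$ equally spaced values of $\tau$. By (19), the corresponding events are disjoint for large $n$. Hence $q_n\le1/K+o(1)$. Since $K$ is arbitrary, $q_n\to0$. ∎

### C.5 The parametric lower bound

**Lemma C.3.** Under Assumptions 1–3, for each fixed $T$ and all large $n$, we have $\mathfrak R_n(T)\ge cn^{-1/2}$ in every dimension.

*Proof.* Give the first coordinate the potential $\lambda(y-s)^2/2$, and give the other coordinates a fixed centered quadratic potential with stiffness in $(R,M)$. The value $\vartheta(s,\lambda)=\int f\,dp_T$ is a ratio of Gaussian integrals of bounded functions, so it is real analytic on $\mathbb R\times(0,\infty)$. It tends to $f(s)$ as $\lambda\to\infty$, and is therefore not constant.

Consequently its gradient is nonzero at some point of the open set $\{s^2<1/R,\ R<\lambda<M\}$, on which the potentials belong to $\mathcal V_d$. Near that point, choose two parameters at distance $n^{-1/2}$ along the gradient. Their values of $\vartheta$ differ by at least $cn^{-1/2}$. By Girsanov's theorem and the formula for the Gaussian initial laws, the Kullback–Leibler divergence between the two laws of the data is $O(1)$. Le Cam's two-point bound [17] completes the proof. ∎
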